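# Oracle attainment and the cost of greedy selection in finite-pool active learning with informative abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider label acquisition from a finite pool when the annotator may abstain and the response mechanism is linked to the classifier. Setoudehtazangi and McLachlan proved that a two-stage design attains the oracle coefficient of excess classification risk. Their theorem assumes fresh second-stage observations, uniformly nonsingular designs and several uniform approximations, and it leaves the sequential finite-pool problem open. We resolve that problem under conditions on the model alone. A look-ahead rule, with an exact budget, repeated refitting and pooled maximum likelihood, attains the oracle coefficient over all measurable designs. This coefficient is locally asymptotically minimax among all sequential policies and all classifiers. The greedy rule used in their experiments does not attain it in general. In their logistic model, no rule that ignores the final budget does. We prove that greedy acquisition nevertheless loses at most the factor $(1+\sqrt2)/2<1.208$ in locally averaged risk, for every budget fraction and in every dimension. Its loss can exceed $13/12$.

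**Keywords:** Active learning, Abstention, Finite pool, Sequential design, Greedy algorithm, Local minimax risk

## 1 Introduction

Annotation projects usually start from a fixed collection of unlabeled cases. A few cases are sent to an annotator, who may decline some of them. The model is refitted, and the next batch is chosen from what remains. No case is submitted twice, and no query can be withdrawn. Can such a procedure match the best design available to someone who knows the parameters? Does it need to know the final budget in order to do so?

Setoudehtazangi and McLachlan (2026a) value a label by its effect on zero–one risk. Setoudehtazangi and McLachlan (2026b), cited below as SM, extend this criterion to informative abstention. A design $a$ queries a feature value $y$ with probability $a(y)$. It has information and risk coefficient

$$
\mathcal I(a)=\mathcal I_Y+E\{a(Y)K(Y)\},\qquad \Phi(a)=\operatorname{tr}\{H\mathcal I(a)^{-1}\},
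$$

where $\mathcal I_Y$ is the information in the features, $K(y)$ is the information in one query, and $H$ is the curvature of the risk.

Theorem 6.1 of SM gives excess risk $\Phi(a^*)/(2n)+o(n^{-1})$ for a two-stage procedure, with $a^*$ optimal in a uniformly nonsingular class. The second stage is a fresh sample, and the pilot is excluded from the final fit. The theorem assumes that the selected design is feasible in the population and that the estimated criterion is uniformly consistent. It also assumes a uniform mean-square linearization and a moment bound for the estimator. SM point out that it does not cover the sequential finite-pool rule used in their experiments.

Earlier efficiency results for adaptive designs commonly allow an experiment to be repeated. Chaudhuri et al. (2015) analyze two-stage maximum likelihood with replacement, and ask about greedy selection and about sampling without replacement. Li and Zhao (2024) prove that greedy selection is asymptotically optimal for a finite set of repeatable experiments. Armstrong (2022) derives efficiency bounds for designs that depend on all covariates and on past outcomes.

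When the information matrices are known, selection without replacement is a bounded design problem (Sahm and Schwabe 2001). Rounding, exchange and thinning methods solve it nearly optimally for a prescribed budget (Allen-Zhu et al. 2021; Lau and Zhou 2020; Pronzato and Wang 2021; Yang et al. 2026). Forward greedy selection has been studied through approximate submodularity (Bian et al. 2017; Chamon and Ribeiro 2017). The closest result on its risk is due to Mussmann (2026), who obtains for Bayesian linear regression a ratio that is linear in the largest initial leverage and tight up to a constant. The usual greedy recursion (Nemhauser et al. 1978), applied to reciprocal risk, gives at best the factor $e/(e-1)\approx1.582$.

Let $\Phi^*(\rho)$ be the infimum of $\Phi$ over all designs with query fraction $\rho$. Our main theorem shows that a sequential finite-pool rule has excess risk

$$
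\frac{\Phi^*(\rho)}{2n}+o(n^{-1}),
$$

and that this is the local minimax risk. The rule keeps the query score of SM. It evaluates that score at the information planned for the end of the experiment, rather than at the information collected so far. None of the design or estimator assumptions listed above is required.

This change is necessary. Optimal designs for different budgets need not be nested, so one query order cannot serve every budget. We prove this for the logistic model of SM. We also show that the unmodified greedy rule stays within the factor $(1+\sqrt2)/2$ of the oracle. The proof controls a duality gap along the greedy path and does not use submodularity.

Section 2 states the model and the two rules. Section 3 relates the risk of an arbitrary policy to its realized information. Sections 4 and 5 treat look-ahead and greedy acquisition, and Section 6 gives the counterexamples. Section 7 discusses limitations. All proofs are in the Supplementary Material.

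## 2 Statistical framework and finite-pool policies

### 2.1 Model and regularity conditions

The features $Y$ and the class $Z\in\{1,\ldots,g\}$ have density $p_\theta(y)\tau_z(y;\theta)$ with respect to a fixed measure. A query is answered ($R=1$) with probability $r(y;\phi)$, independently of $Z$ given $Y$. Answers are correct. The parameter $\phi=(\theta,\eta)$ ranges over a compact convex set $\Xi\subset\mathbb R^D$ with nonempty interior $\Xi^\circ$.

A query reveals $X=RZ$. By Proposition 2.1 of SM, its Fisher information given $Y=y$ is

$$
K(y)=r(y)\widetilde J(y)+r(y)\{1-r(y)\}q(y)q(y)^\top ,
$$

where $\widetilde J$ is the label information and $q=\nabla_\phi\operatorname{logit}r$. Matrices indexed by $\theta$ are padded with zeros to size $D\times D$. Dependence on $\phi$ is usually suppressed, and $|\cdot|$ is the Euclidean or Frobenius norm.

Let $d_\theta$ be the Bayes classifier under $\theta$, and let $\mathcal R_\theta(d)$ be the excess zero–one risk of a classifier $d$. Write $\Delta_\theta(y)$ for the gap between the two largest class probabilities. The following conditions hold throughout.

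**(A1)** The functions $\log p_\theta(y)$, $\log\tau_k$, $\log r$ and $\log(1-r)$ are three times continuously differentiable in $\phi$ near $\Xi$. On $\Xi$, their derivatives of orders one to three are bounded in norm by a function $F(y)\ge1$ with $\sup_\phi E_\phi F(Y)^j<\infty$ for every $j$.

**(A2)** The law of $(Y,X)$ identifies $\phi$, and the full-query information $\mathcal I(1)$ is positive definite on $\Xi$.

**(A3)** There are constants $C$ and $\nu\in(0,1]$, and nonzero matrices $H(\phi)\succeq0$ that are $\nu$-Hölder in $\phi$, such that for all $\phi,\phi'\in\Xi$ and $t>0$,

$$
\Big|\mathcal R_\theta(d_{\theta'})-\tfrac12(\phi'-\phi)^\top H(\phi)(\phi'-\phi)\Big|\le C|\phi'-\phi|^{2+\nu},
\qquad P_\theta\{\Delta_\theta(Y)\le t\}\le Ct^\nu .
$$

Condition (A3) is a uniform version of the risk expansion in SM, together with a margin condition. Unbounded features and singular $H$ are allowed. The proofs also cover $r\equiv1$, on deleting the outcome $X=0$.

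For $\rho\in(0,1)$, the oracle coefficient is

$$
\Phi^*(\rho)=\inf\{\Phi(a):\ 0\le a\le1,\ E a(Y)=\rho,\ \mathcal I(a)\succ0\}. \tag{2.1}
$$

The infimum need not be attained by a nonsingular design.

### 2.2 Sequential acquisition

The pool consists of independent copies $(Y_i,X_i)$, $i\le n$. All features are visible. A *policy* repeatedly chooses an unqueried index or stops, using the features, earlier outcomes and independent randomization. A policy is *budget-free* if it generates one ordering of the pool and, at budget $\rho$, uses the first $\lfloor\rho n\rfloor$ queries.

The *pilot* is $G_0=\{1,\ldots,m\}$, where $\varepsilon=m/n$ satisfies

$$
\varepsilon\to0,\qquad n^c\varepsilon\to\infty\quad\text{for every }c>0 .
$$

For example, $m=\lceil n/\log n\rceil$ is admissible. For weights $a\in[0,1]^n$, put

$$
M(a)=\frac1n I+\mathcal I_Y+\frac1n\sum_{i=1}^na_iK(Y_i),\qquad \Phi_n(a)=\operatorname{tr}\{HM(a)^{-1}\}.
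$$

We identify a set of indices with its indicator vector.

Both rules begin by querying the pilot. Given the current queried set $G$, let $\widehat\phi$ be a measurable maximizer over $\Xi$ of the pooled log-likelihood

$$
\ell_G(\phi)=\sum_{i\le n}\log p_\theta(Y_i)+\sum_{i\in G}\log p_\phi(X_i\mid Y_i).
$$

A hat denotes evaluation at $\widehat\phi$. The remaining units are ranked by the score of SM,

$$
\widehat\psi_a(y)=\operatorname{tr}\{\widehat H\widehat M(a)^{-1}\widehat K(y)\widehat M(a)^{-1}\}. \tag{2.2}
$$

The highest-ranked units are queried in order, and the model is refitted. Batch sizes are fixed in advance between $1$ and $\sqrt n$. Acquisition stops after exactly $B=\lfloor\rho n\rfloor$ queries, and the output is $d_{\widehat\theta}$ from the final fit. The rules differ only in the choice of $a$ in (2.2).

- The **greedy rule** takes $a=G$. This is the sequential rule of SM, and it is budget-free.
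- The **look-ahead rule** takes any minimizer of the convex function $\widehat\Phi_n$ over the set of completions

$$
\mathcal W(G)=\Big\{a\in[0,1]^n:\ a_i=1\text{ for }i\in G,\ \sum_ia_i=B\Big\}.
$$

## 3 Classification risk under sequential acquisition

We first compare an arbitrary queried set with the oracle. Let $L=H^{1/2}$. For a $D\times D$ matrix $U$ and $\lambda\ge0$, define

$$
\psi^U(y)=\operatorname{tr}\{U^\top K(y)U\},
$$

$$
\Psi_\rho(U,\lambda)=2\operatorname{tr}(LU)-\operatorname{tr}(U^\top\mathcal I_YU)-\lambda\rho-E\{\psi^U(Y)-\lambda\}_+ .
$$

**Proposition 3.1.** *(i) $\Phi^*(\rho)=\max_{U,\lambda}\Psi_\rho(U,\lambda)$. Every maximizer satisfies $\operatorname{tr}(LU)=\Phi^*(\rho)$. The maximizers are bounded uniformly in $\phi$, and $\Phi^*(\rho)$ is continuous in $\phi$.*

*(ii) For every $(U,\lambda)$ and every $G\subset\{1,\ldots,n\}$,*

$$
\Phi_n(G)=\Psi_\rho(U,\lambda)+\lambda(\rho-|G|/n)+\mathcal L(G)+\mathcal E(G)+\xi_n, \tag{3.1}
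$$

*where*

$$
\mathcal L(G)=\frac1n\sum_{i\notin G}\{\psi^U(Y_i)-\lambda\}_++\frac1n\sum_{i\in G}\{\lambda-\psi^U(Y_i)\}_+,
$$

$$
\mathcal E(G)=\big|M(G)^{1/2}\{M(G)^{-1}L-U\}\big|^2 .
$$

*The remainder $\xi_n$ does not depend on $G$, and $E\xi_n^2=O(n^{-1})$ uniformly over $\phi$ and bounded $(U,\lambda)$.*

See Supplementary Section S1.2 for the proof.

Part (i) is the dual form of the equivalence theorem for bounded designs. In (3.1), the term $\mathcal L(G)$ charges for each unit placed on the wrong side of the threshold $\lambda$.

For an adaptive policy, the realized information may be dependent on the score. Hence $E\Phi_n(G)$ need not determine the risk at a single parameter value. It does determine the locally averaged risk. Call $\pi$ a *smooth prior* if it is a continuously differentiable density with compact support in $\Xi^\circ$ and $\int|\nabla\pi|^2/\pi<\infty$. Its support may be arbitrarily small. Write $E_\pi=\int E_\phi(\cdot)\,\pi(\phi)\,d\phi$.

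**Proposition 3.2.** *Let $\pi$ be a smooth prior. For any sequence of policies that begin with the pilot, with final queried sets $G$,*

$$
2nE_\pi\mathcal R_\theta(d_{\widehat\theta})=E_\pi\Phi_n(G)+o(1).
$$

*Every sequence of classifiers $d_n$ based on the same data satisfies*

$$
2nE_\pi\mathcal R_\theta(d_n)\ge E_\pi\Phi_n(G)+o(1).
$$

See Supplementary Section S1.3. The proof integrates by parts in the parameter, following the method of Woodroofe (1989) for sequentially designed experiments. The classifiers $d_n$ need not belong to the model.

## 4 Oracle attainment by look-ahead acquisition

For a policy and classifier used at budget $\rho$, define the relative risk

$$
\mathrm{RR}_n(\rho,\pi)=\frac{2nE_\pi\mathcal R_\theta(d_n)}{\int\Phi^*(\rho)\,\pi(\phi)\,d\phi}.
$$

**Theorem 4.1.** *Assume (A1)–(A3) and fix $\rho\in(0,1)$.*

*(i) The look-ahead rule satisfies*

$$
E_\phi\mathcal R_\theta(d_{\widehat\theta})=\frac{\Phi^*(\rho)}{2n}+o(n^{-1}),
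$$

*uniformly on compact subsets of $\Xi^\circ$.*

*(ii) Consider any policies with $\sup_\phi E_\phi|G|\le\rho n+o(n)$ and any classifiers $d_n$. Then $\liminf_n\mathrm{RR}_n(\rho,\pi)\ge1$ for every smooth prior. In particular, for every $\phi_0\in\Xi^\circ$,*

$$
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\sup_{|\phi-\phi_0|<\delta}2nE_\phi\mathcal R_\theta(d_n)\ge\Phi^*(\rho;\phi_0).
$$

*The look-ahead rule attains equality in both bounds.*

See Supplementary Section S1.4 for the proof.

Part (i) extends the risk conclusion of Theorem 6.1 of SM to sampling without replacement, exact budgets, repeated updates and reuse of the pilot. Its coefficient is no larger than the optimum over any of their restricted classes. It also covers oracle designs that fail to identify the response mechanism, which their eigenvalue constraint excludes. Part (ii) shows that further adaptivity cannot improve the coefficient.

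A new plan may be computed after every query, so estimation errors could accumulate over order $n$ plans. The proof avoids this by charging each query only for the error in its own score. Similar accounting is used for re-solving policies in online allocation (Vera and Banerjee 2021).

## 5 Greedy response-aware acquisition

The greedy rule needs neither the final budget nor a convex program. The following bound holds for a single query order.

**Theorem 5.1.** *Assume (A1)–(A3). For every $\rho\in(0,1)$, the set $G$ of the first $\lfloor\rho n\rfloor$ greedy queries satisfies*

$$
E_\phi\Phi_n(G)\le\frac{1+\sqrt2}{2}\,\Phi^*(\rho)+o(1),
$$

*uniformly on compact subsets of $\Xi^\circ$. Consequently, for every smooth prior,*

$$
\limsup_{n\to\infty}\mathrm{RR}_n(\rho,\pi)\le\frac{1+\sqrt2}{2}.
$$

See Supplementary Section S1.5 for the proof.

Greedy acquisition is therefore at least $82.8\%$ efficient. The constant does not depend on the dimension, the number of classes, the response mechanism or the conditioning of the information.

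The loss comes from past queries whose scores have since fallen below the current selection threshold. Scores can change quickly only when the threshold itself falls quickly, and a falling threshold reduces the loss. Balancing these two effects gives the constant.

## 6 Binary logistic counterexamples

Consider the family used in the simulations of SM:

$$
Y\sim N(0,1),\qquad\operatorname{logit}\tau(y)=\alpha+\beta y,\qquad\operatorname{logit}r(y)=\eta_0+\eta_1\operatorname{Ent}\{\tau(y)\}, \tag{6.1}
$$

where $\operatorname{Ent}$ is binary entropy. Let $\Xi$ be a compact box on which $\beta>0$.

Condition (A1) holds with $F(y)=C(1+|y|)^3$. Returned labels identify $(\alpha,\beta)$ and carry nonsingular information for it. The nonconstant entropy then does the same for $\eta$, which gives (A2). With $f_Y$ the normal density,

$$
\mathcal R_\theta(d_{\theta'})=\int_{-\alpha/\beta}^{-\alpha'/\beta'}\{2\tau_\theta(y)-1\}f_Y(y)\,dy .
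$$

Taylor expansion and boundedness of $f_Y$ give (A3) with $\nu=1$. Here $H$ is a positive multiple of $vv^\top$, with $v=(1,-\alpha/\beta,0,0)^\top$.

**Theorem 6.1.** *In model (6.1), let $\phi_0=(-2b,2,\eta_0,0)\in\Xi^\circ$ with $b$ sufficiently large. There are budgets $\rho<\rho'$, a constant $c>0$ and a neighborhood $\mathcal N$ of $\phi_0$ with the following property. For every smooth prior supported in $\mathcal N$, all budget-free policies and all classifiers,*

$$
\liminf_{n\to\infty}\max\{\mathrm{RR}_n(\rho,\pi),\mathrm{RR}_n(\rho',\pi)\}\ge1+c. \tag{6.2}
$$

See Supplementary Section S1.6 for the proof.

The neighborhood contains informative response mechanisms, with $\eta_1\ne0$. The theorem applies to the greedy rule with any pilot and batch sizes that do not depend on the budget. Thus the optimality of greedy selection among repeatable experiments does not carry over to a finite pool.

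A second example gives numerical gaps.

**Proposition 6.2.** *There are a binary logistic model satisfying (A1)–(A3) and a nonempty open parameter set $\mathcal N$ such that, for every smooth prior supported in $\mathcal N$:*

*(i) all budget-free policies and classifiers satisfy (6.2) with $\rho=1/7$, $\rho'=3/4$ and $c=0.03$;*

*(ii) greedy acquisition, followed by any classifier, has $\liminf_n\mathrm{RR}_n(3/4,\pi)>13/12$.*

See Supplementary Section S1.7 for the construction.

## 7 Discussion and conclusions

The oracle criterion of SM gives the exact local minimax coefficient for finite-pool acquisition. Their score attains it when evaluated at the planned final information. When the score is evaluated at the current information, the worst-case asymptotic relative risk lies between $13/12$ and $(1+\sqrt2)/2$. Some loss is unavoidable, in general, for any policy that ignores the budget.

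We have not determined the exact worst-case constant for greedy acquisition. Its design guarantee is pointwise in the parameter, but its risk guarantee is averaged over a smooth prior. Theorem 6.1 uses a boundary far in the feature tail and small budgets, and it does not quantify a gap at the parameter values simulated by SM.

All results assume a correctly specified model of fixed dimension and a positive limiting query fraction. The upper bounds use a global likelihood maximizer. Misspecified response mechanisms and noisy returned labels are not covered.

---

# Supplementary Material

## S1 Proofs

### S1.1 The pooled estimator

Fix a compact set $\mathcal C\subset\Xi^\circ$. The positive constants $C$ and $c$ may depend on the model, $\mathcal C$ and $\rho$, and may change between lines.

An event holds *with overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$, uniformly over $\phi\in\mathcal C$ and over policies. Following Erdős et al. (2013), we write $\xi\prec c_n$, or $\xi=O_\prec(c_n)$, if $|\xi|\le n^\iota c_n$ with overwhelming probability for every $\iota>0$. Polynomially many uniform bounds of this kind hold simultaneously, by a union bound. We use three facts.

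1. By (A1) and the choice of pilot, $\max_iF(Y_i)\prec1$ and $\varepsilon^{-1}\prec1$.
2. A centered sum of at most $n$ independent terms bounded by $CF(Y_i)^j$ is $O_\prec(\sqrt n)$, by the Marcinkiewicz–Zygmund inequality. The same holds for such terms summed over the first $k$ queries and centered given $Y_i$. Indeed, given the features and the randomization, this sum is a martingale, and Azuma's inequality applies.
3. The variables to which we apply $\prec$ have all moments bounded by powers of $n$, because $\Xi$ is bounded and $M,\widehat M\succeq I/n$. For them, $\xi\prec n^{-c}$ implies $\|\xi\|_{L^j}\le n^{-c+o(1)}$ for every $j$.

Condition (A1) justifies the score identities. It makes $\mathcal I_Y$ Lipschitz in $\phi$, and $K(y)$ Lipschitz with constant $CF(y)^3$. Expectations of functions that are continuous in $\phi$ and bounded by $CF^j$ are continuous in $\phi$, by Scheffé's lemma and uniform integrability.

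**Lemma S1.** *Consider a policy that begins with the pilot. Let $G\supset G_0$ be any set along its path, and put $S=\nabla\ell_G(\phi)$ and $e=\widehat\phi-\phi$. With overwhelming probability, $M(G_0)\succeq c\varepsilon I$. Simultaneously along the path,*

$$
e\prec n^{-1/2},\qquad e-M(G)^{-1}S/n\prec n^{-1}. \tag{S1.1}
$$

*Proof.* We have $M(G_0)=\mathcal I(\varepsilon)+O_\prec(n^{-1/2})$ and $\mathcal I(\varepsilon)\succeq\varepsilon\mathcal I(1)$. This proves the first claim, and so $M(G)^{-1}\prec1$.

Let $\mathrm{KL}_Y$, $\mathrm{KL}(y)$ and $\mathrm{KL}_{Y,X}$ be the Kullback–Leibler divergences between $\phi$ and $\phi'$ for $Y$, for $X$ given $Y=y$, and for $(Y,X)$. By fact 2 and nonnegativity of divergences,

$$
\ell_G(\phi')-\ell_G(\phi)=-n\,\mathrm{KL}_Y-\sum_{i\in G}\mathrm{KL}(Y_i)+O_\prec(\sqrt n)\le-m\,\mathrm{KL}_{Y,X}+O_\prec(\sqrt n).
$$

All terms have Lipschitz constant $O_\prec(n)$ in $\phi'$, so a grid of mesh $1/n$ makes this uniform over $\Xi$. Moreover, $\mathrm{KL}_{Y,X}\ge c|\phi'-\phi|^2$. This follows from (A2), by Taylor expansion near $\phi$ and by compactness elsewhere. Hence $e\prec n^{-1/4}$.

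With overwhelming probability $\widehat\phi$ is therefore interior and solves the score equation. Fact 2 gives $S\prec\sqrt n$ and $-\nabla^2\ell_G(\phi)/n=M(G)+O_\prec(n^{-1/2})$. Third derivatives of $\ell_G$ are $O_\prec(n)$. Thus

$$
S/n=M(G)e+O_\prec(n^{-1/2}|e|+|e|^2).
$$

Substituting $e\prec n^{-1/4}$ gives the first bound in (S1.1). Substituting that bound gives the second. $\square$

Recall that $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ in operator norm for positive semidefinite matrices. Lemma S1 and (A3) therefore give, simultaneously along the path,

$$
|\widehat L-L|+\max_i|\widehat K(Y_i)-K(Y_i)|+\sup_a|\widehat M(a)-M(a)|\prec n^{-c}. \tag{S1.2}
$$

The last two terms are in fact $O_\prec(n^{-1/2})$.

### S1.2 Proof of Proposition 3.1

For $M\succ0$ and any $U$, completing the square gives

$$
\operatorname{tr}(HM^{-1})=2\operatorname{tr}(LU)-\operatorname{tr}(U^\top MU)+|M^{1/2}(M^{-1}L-U)|^2. \tag{S1.3}
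$$

Extend the criterion to $M\succeq0$ as the supremum over $U$ of the first two terms. This does not change the infimum (2.1). Indeed, $(1-t)a+t\rho$ is a nonsingular design for $0<t<1$, and its information dominates $(1-t)\mathcal I(a)$.

The set $\{\mathcal I(a):0\le a\le1,\ Ea=\rho\}$ is convex, and it is compact by weak-$*$ compactness of the designs. Sion's (1958) theorem allows minimum and supremum to be exchanged for a continuous convex–concave function on convex sets, one of which is compact. Hence

$$
\Phi^*(\rho)=\sup_U\Big[2\operatorname{tr}(LU)-\operatorname{tr}(U^\top\mathcal I_YU)-\max_aE\{a\psi^U\}\Big]. \tag{S1.4}
$$

The inner maximum equals $\min_{\lambda\ge0}\{\lambda\rho+E(\psi^U-\lambda)_+\}$, attained at an upper $\rho$-quantile of $\psi^U$. So $\Phi^*(\rho)=\sup\Psi_\rho$.

We have $\Psi_\rho(0,0)=0$. Comparison with the constant design gives

$$
\Psi_\rho(U,\lambda)\le2|L||U|-\max\{c|U|^2,\lambda\rho\}.
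$$

The supremum is therefore attained, and all maximizers lie in a compact set independent of $\phi$. Joint continuity of $\Psi_\rho$ gives continuity of $\Phi^*(\rho)$. At a maximizer, the derivative of $t\mapsto\Psi_\rho(tU,t^2\lambda)$ vanishes at $t=1$. This yields $\operatorname{tr}(LU)=\Phi^*(\rho)$.

For (ii), observe that

$$
\frac1n\sum_{i\in G}\psi^U(Y_i)=\frac{\lambda|G|}n+\frac1n\sum_{i\le n}\{\psi^U(Y_i)-\lambda\}_+-\mathcal L(G).
$$

Substitution in (S1.3) gives (3.1) with

$$
\xi_n=E(\psi^U-\lambda)_+-\frac1n\sum_{i\le n}\{\psi^U(Y_i)-\lambda\}_+-\frac{|U|^2}n .
$$

By (A1), $E\xi_n^2=O(n^{-1})$ and $\xi_n\prec n^{-1/2}$. $\square$

### S1.3 Proof of Proposition 3.2

**The plug-in classifier.** Take $\mathcal C=\operatorname{supp}\pi$. Let $\mathcal F$ be generated by the observed data and the randomization. The policy contributes no parameter-dependent factor to the likelihood, so the posterior density is proportional to $\pi\exp(\ell_G)$. Put $T=S+\nabla\log\pi$. Integration by parts in $\phi$ gives

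$$
E_\pi(T\mid\mathcal F)=0,\qquad E_\pi(eT^\top\mid\mathcal F)=I .
$$

Write $\widehat M=\widehat M(G)$ and $\zeta=e-\widehat M^{-1}T/n$. By (S1.1), the bound $\widehat M-M(G)\prec n^{-1/2}$ and $E_\pi|\nabla\log\pi|^2<\infty$, we have $\|\zeta\|_{L^2}\le n^{-1+o(1)}$. Since $\widehat H$ and $\widehat M$ are $\mathcal F$-measurable,

$$
nE_\pi(e^\top\widehat He)=E_\pi\operatorname{tr}(\widehat H\widehat M^{-1})+nE_\pi(e^\top\widehat H\zeta)=E_\pi\Phi_n(G)+o(1).
$$

By (A3) and (S1.1), the left side is $2nE_\pi\mathcal R_\theta(d_{\widehat\theta})+o(1)$. This proves the first assertion. Also $E_\pi(e\mid\mathcal F)=E_\pi(\zeta\mid\mathcal F)$, so

$$
\|E_\pi(e\mid\mathcal F)\|_{L^2}\le n^{-1+o(1)}. \tag{S1.5}
$$

**Arbitrary classifiers.** Write $p_\theta(y,k)=p_\theta(y)\tau_k(y;\theta)$, and let $dy$ denote the dominating measure. Then

$$
\mathcal R_\theta(d_{\widehat\theta})-\mathcal R_\theta(d_n)=\int\big\{p_\theta(y,d_n(y))-p_\theta(y,d_{\widehat\theta}(y))\big\}\,dy .
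$$

Set $\iota=\nu/8$. If $F(y)\le n^\iota$ and $|e|\le n^{-\iota}$, expansion of the log-density at $\widehat\theta$ gives

$$
p_\theta(y,k)=p_{\widehat\theta}(y,k)\big\{1-e^\top\nabla\log p_{\widehat\theta}(y,k)+O(n^{2\iota}|e|^2)\big\}.
$$

The integrand is then at most

$$
\mathbf 1\{d_n(y)\ne d_{\widehat\theta}(y)\}\,p_{\widehat\theta}(y)\big\{-\Delta_{\widehat\theta}(y)+e^\top t(y)+Cn^{2\iota}|e|^2\big\},
$$

where $t(y)$ is $\mathcal F$-measurable and $|t(y)|\le Cn^\iota$.

The region $F(y)>n^\iota$ contributes $O(n^{-A})$ to the risk difference, for every $A$. On the remaining region, the event $|e|>n^{-\iota}$ contributes $O(n^{-A})$ to the expected integrals of both the integrand and its bound. Now condition on $\mathcal F$ and put

$$
\delta=Cn^\iota|E_\pi(e\mid\mathcal F)|+Cn^{2\iota}E_\pi(|e|^2\mid\mathcal F).
$$

By the margin condition, the expected risk difference is at most

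$$
E_\pi\int p_{\widehat\theta}(y)\{\delta-\Delta_{\widehat\theta}(y)\}_+\,dy+o(n^{-1})\le CE_\pi\delta^{1+\nu}+o(n^{-1}).
$$

By (S1.1) and (S1.5), $\|\delta\|_{L^2}\le n^{-1+\nu/4+o(1)}$. Since $(1+\nu)(1-\nu/4)>1$, the bound is $o(n^{-1})$. $\square$

### S1.4 Proof of Theorem 4.1

Write $\Phi^*=\Phi^*(\rho)$ and $V(G)=\min_{a\in\mathcal W(G)}\Phi_n(a)$.

**The value after the pilot.** Choose a nonsingular population design $a$ with $Ea=\rho$ and $\Phi(a)\le\Phi^*+\varepsilon$. Give weight one to each pilot unit. Give every other unit the weight $a(Y_i)(\rho-\varepsilon)/\{\rho(1-\varepsilon)\}$.

These weights lie in $[0,1]$ and sum to $B+O_\prec(\sqrt n)$. Changing them by a total of $O_\prec(\sqrt n)$ gives an element of $\mathcal W(G_0)$ with information

$$
(1-\varepsilon/\rho)\,\mathcal I(a)+(\varepsilon/\rho)\,\mathcal I(\rho)+O_\prec(n^{-1/2}).
$$

The deterministic part dominates both $c\varepsilon I$ and $(1-\varepsilon/\rho)\mathcal I(a)$. Therefore

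$$
V(G_0)\le\Phi^*+C\varepsilon+O_\prec(n^{-1/2}). \tag{S1.6}
$$

**The cost of one batch.** Define

$$
\Psi_G(U)=2\operatorname{tr}(LU)-\max_{a\in\mathcal W(G)}\operatorname{tr}\{U^\top M(a)U\}.
$$

Sion's theorem gives $V(G)=\max_U\Psi_G(U)$. By (S1.3), the maximizer is $U_G=M(a)^{-1}L$ for any optimal completion $a$. The same holds with hats. Thus the look-ahead score is $\operatorname{tr}\{\widehat U_G^\top\widehat K(y)\widehat U_G\}$, and $U_G,\widehat U_G\prec1$.

Let the next batch enlarge $G$ to $G'$. The batch has at most $\sqrt n$ units, so $|\Psi_{G'}(U)-\Psi_G(U)|\le n^{-1/2}\max_i\psi^U(Y_i)$. The function $\Psi_{G'}(U)+\operatorname{tr}\{U^\top M(G_0)U\}$ is concave. With overwhelming probability, strong concavity and (S1.2) give

$$
c\varepsilon|\widehat U_G-U_{G'}|^2\le\Psi_{G'}(U_{G'})-\Psi_{G'}(\widehat U_G)\le2\max_{U\in\{\widehat U_G,U_{G'}\}}|\Psi_{G'}(U)-\widehat\Psi_G(U)|\prec n^{-c}.
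$$

Put $\psi_i'=\psi^{U_{G'}}(Y_i)$. It follows that the scores used by the rule differ from $\psi_i'$ by at most some $\delta\prec n^{-c}$, simultaneously over units and batches. Moreover,

$$
V(G')-V(G)\le\Psi_{G'}(U_{G'})-\Psi_G(U_{G'})=\frac1n\Big\{\max_{a\in\mathcal W(G)}\sum_ia_i\psi_i'-\max_{a\in\mathcal W(G')}\sum_ia_i\psi_i'\Big\}.
$$

The first maximum is attained at a set of size $B$. Insert into this set each omitted member of the batch, removing each time a member outside $G'$. The result lies in $\mathcal W(G')$. Every inserted unit was ranked above the removed unit, so each exchange loses at most $2\delta$. Hence

$$
V(G')-V(G)\le2\delta\,|G'\setminus G|/n .
$$

Sum over the batches. For the final set $G$ we have $V(G)=\Phi_n(G)$, so (S1.6) yields

$$
\Phi_n(G)\le\Phi^*+C\varepsilon\quad\text{with overwhelming probability}. \tag{S1.7}
$$

**From the design to the risk.** Let $(U,\lambda)$ maximize $\Psi_\rho$. This pair is nonrandom. Write $M=M(G)$. By (3.1) and (S1.7), with overwhelming probability,

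$$
\mathcal E(G)\le C\varepsilon,\qquad|\Phi_n(G)-\Phi^*|\le C\varepsilon .
$$

By (A3) and (S1.1),

$$
2nE\mathcal R_\theta(d_{\widehat\theta})=\frac1nE\big|U^\top S+(M^{-1}L-U)^\top S\big|^2+o(1). \tag{S1.8}
$$

The score is a sum of martingale differences, so $E(SS^\top)=nEM-I$. Using (S1.3) and $\operatorname{tr}(LU)=\Phi^*$, we obtain

$$
\frac1nE|U^\top S|^2=E\{2\Phi^*-\Phi_n(G)+\mathcal E(G)\}+o(1)=\Phi^*+o(1).
$$

It remains to show that the other term in (S1.8) is negligible, although $M$ may approach a singular matrix. We use the log-determinant argument of Lai and Wei (1982). Let $S_k$ be the score of the features and the first $k$ queries $i_1,\ldots,i_k$. Put

$$
A_k=mI+n\mathcal I_Y+\sum_{j\le k}K(Y_{i_j}),\qquad W_k=S_k^\top A_k^{-1}S_k .
$$

The matrix $A_k$ is determined before the $k$th outcome. Therefore

$$
E(W_k\mid\text{past})\le W_{k-1}+\operatorname{tr}\{A_k^{-1}(A_k-A_{k-1})\}\le W_{k-1}+\log\frac{\det A_k}{\det A_{k-1}} .
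$$

We have $EW_0\le D$, $A_0\succeq mI$ and $E\operatorname{tr}A_B\le Cn$. Jensen's inequality gives $EW_B\le C\log(1/\varepsilon)$ for large $n$.

With overwhelming probability $M\succeq c\varepsilon I$, and then $A_B\preceq CnM$. By Cauchy–Schwarz,

$$
\frac1nE|(M^{-1}L-U)^\top S|^2\le E\{\mathcal E(G)\,S^\top(nM)^{-1}S\}\le C\varepsilon\log(1/\varepsilon)+o(1)\to0 .
$$

All bounds are uniform on $\mathcal C$. This proves (i).

**The lower bound.** Given any policy, first query the pilot and then run the policy, reusing stored outcomes when it asks for pilot units. Its classifier is a function of the enlarged data. By (3.1) at a maximizing pair,

$$
E_\phi\Phi_n(G\cup G_0)\ge\Phi^*+\lambda(\rho-\varepsilon-E_\phi|G|/n)-O(n^{-1/2})\ge\Phi^*-o(1),
$$

uniformly in $\phi$. Proposition 3.2 gives $\liminf\mathrm{RR}_n\ge1$. The minimax bound follows on choosing $\pi$ supported within distance $\delta$ of $\phi_0$ and using continuity of $\Phi^*$. Equality for the look-ahead rule follows from (i). $\square$

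### S1.5 Proof of Theorem 5.1

The main step is deterministic. For a quadratic form $Q$, let $Q(u,v)$ be its symmetric bilinear form.

**Lemma S2.** *Let $Q_0$ and $k_s$, $0\le s<\bar T\le1$, be positive semidefinite quadratic forms on a Euclidean space, with $k_s$ piecewise constant in $s$. Suppose that, for some $\Lambda\ge1$,*

$$
\Lambda^{-1}|u|^2\le Q_0(u)\le\Lambda|u|^2,\qquad k_s(u)\le\Lambda|u|^2 .
$$

*Let $\mathcal H=\{u:\langle z,u\rangle=1\}$ with $|z|=1$. Put $Q_t=Q_0+\int_0^tk_s\,ds$. Let $u_t$ minimize $Q_t$ on $\mathcal H$, with minimum $f(t)$. Suppose that $T\le\bar T$, $0<\delta\le1$ and*

$$
k_s(u_t)\le k_t(u_t)+\delta\qquad(0\le t<T,\ t\le s<\bar T). \tag{S1.9}
$$

*Then every measurable $a:[0,\bar T)\to[0,1]$ with $\int a\le T$ satisfies*

$$
\min_{u\in\mathcal H}\Big\{Q_0(u)+\int a(s)k_s(u)\,ds\Big\}\le\frac{1+\sqrt2}2f(T)+C_0\Lambda^{C_0}\sqrt\delta ,
$$

*where $C_0$ is an absolute constant.*

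*Proof.* Put $h=\sqrt\delta$ and $\gamma=(\sqrt2-1)/2$. In this proof, $O(\cdot)$ hides an absolute constant times a fixed power of $\Lambda$.

Since $u_t=Q_t^{-1}z/\langle z,Q_t^{-1}z\rangle$, both $|u_t|$ and the Lipschitz constant of $u_t$ are $O(1)$. Optimality gives

$$
Q_t(u_t,v)=0\quad\text{whenever }\langle z,v\rangle=0. \tag{S1.10}
$$

Thus $f'(t)=p(t):=k_t(u_t)\ge0$ almost everywhere. If $T\le h$, the conclusion follows by taking $u=u_0$. Assume $T>h$.

**Step 1: the threshold falls when the minimizer moves.** For $t+x\le T$, (S1.9) gives $Q_{t+x}(u_t)\le f(t)+x\{p(t)+\delta\}$. By (S1.10) at time $t+x$,

$$
0\le Q_{t+x}(u_{t+x}-u_t)\le f(t)+x\{p(t)+\delta\}-f(t+x). \tag{S1.11}
$$

For $0\le t\le t_1:=T-h$, define the Lipschitz functions

$$
v_t=\frac1h\int_0^hu_{t+x}\,dx,
$$

$$
\lambda(t)=\frac2{h^2}\int_0^h\{f(t+x)-f(t)\}\,dx=\frac2{h^2}\int_0^h(h-x)\,p(t+x)\,dx .
$$

Then $v_t\in\mathcal H$, $v_t=u_t+O(h)$ and $v_t'=(u_{t+h}-u_t)/h=O(1)$. Almost everywhere,

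$$
\lambda'(t)=2h^{-2}\{f(t+h)-f(t)-hp(t)\}.
$$

Put $J_t=Q_t(v_t')$. From (S1.11) and (S1.10),

$$
0\le\lambda(t)\le p(t)+\delta,\qquad\lambda'(t)\le-2J_t+2h,\qquad Q_t(v_t,v_t')=O(h). \tag{S1.12}
$$

**Step 2: a differential inequality for the gap.** Define

$$
\Gamma(t)=\int_0^t\{\lambda(t)-k_s(v_t)\}_+\,ds,\qquad N(t)=Q_t(v_t)=f(t)+O(h).
$$

Fix $t$. Let $A=\{s<t:k_s(v_t)<\lambda(t)\}$, and let $\mu\le1$ be its measure. Put $Q_A=\int_Ak_s\,ds$ and $w=Q_A(v_t)/N\in[0,1]$. Then

$$
\mu\lambda=wN+\Gamma. \tag{S1.13}
$$

The function $\Gamma$ is Lipschitz. The chain rule for positive parts and Fubini's theorem give, almost everywhere,

$$
\Gamma'=\{\lambda-k_t(v_t)\}_++\mu\lambda'-2Q_A(v_t,v_t').
$$

The first term is $O(h)$ by (S1.12). For the last term, write

$$
Q_A=(1-w)Q_A-w(Q_t-Q_A)+wQ_t .
$$

Both $Q_A$ and $Q_t-Q_A$ are positive semidefinite, and

$$
(1-w)^2Q_A(v_t)+w^2(Q_t-Q_A)(v_t)=w(1-w)N .
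$$

Cauchy–Schwarz and (S1.12) therefore give

$$
|Q_A(v_t,v_t')|\le\sqrt{w(1-w)NJ_t}+O(h).
$$

Suppose that $\Gamma(t)>\gamma N(t)$. Then $\mu>0$. Maximizing over $J_t\ge0$ and using (S1.13), we obtain

$$
\begin{aligned}
\Gamma'&\le-2\mu J_t+2\sqrt{w(1-w)NJ_t}+O(h)\\
&\le\frac{w(1-w)N}{2\mu}+O(h)\le\frac\lambda2\,\frac{w(1-w)}{w+\gamma}+O(h).
\end{aligned}
$$

Our choice of $\gamma$ gives the identity

$$
2\gamma(w+\gamma)-w(1-w)=(w-\sqrt2\,\gamma)^2 .
$$

Hence $\Gamma'\le\gamma\lambda+O(h)$ almost everywhere on $\{\Gamma>\gamma N\}$.

We have $\Gamma(0)=0$. Also $\int_{t_0}^{t_1}\lambda=f(t_1)-f(t_0)+O(h)$ for every $t_0\le t_1$, because $\lambda$ is a moving average of $f'$. Integrating from the last time $t_0\le t_1$ at which $\Gamma\le\gamma N$ gives

$$
\Gamma(t_1)\le\gamma f(t_1)+O(h). \tag{S1.14}
$$

**Step 3: comparison with any design.** Put $v=v_{t_1}$ and $\lambda=\lambda(t_1)$. For $s\ge T$, average (S1.9) over $t\in[t_1,T)$ with the weights defining $\lambda$. This gives $k_s(v)\le\lambda+O(h)$. The interval $[t_1,T)$ has length $h$. Consequently,

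$$
\begin{aligned}
Q_0(v)+\int a(s)k_s(v)\,ds&\le Q_0(v)+\lambda T+\int_0^{\bar T}\{k_s(v)-\lambda\}_+\,ds\\
&\le Q_0(v)+\lambda t_1+\int_0^{t_1}\{k_s(v)-\lambda\}_+\,ds+O(h)\\
&=N(t_1)+\Gamma(t_1)+O(h).
\end{aligned}
$$

By (S1.14) and monotonicity of $f$, this is at most $(1+\gamma)f(T)+O(h)$. $\square$

**Application to the greedy rule.** Take the space of $D\times D$ matrices, with $z=L/|L|$ and $Q_0(U)=\operatorname{tr}\{U^\top M(G_0)U\}$. List the nonpilot units in greedy order. For $(j-1)/n\le s<j/n$, let $k_s(U)$ be the value of $\psi^U$ at the $j$th unit. Put $\bar T=1-\varepsilon$ and $T=(B-m)/n$. By Lemma S1 we may take $\Lambda\prec1$.

For $M\succ0$, the minimum of $\operatorname{tr}(U^\top MU)$ on $\mathcal H$ is $\operatorname{tr}H/\operatorname{tr}(HM^{-1})$. It is attained at

$$
U=\frac{|L|\,M^{-1}L}{\operatorname{tr}(HM^{-1})}.
$$

So $k_s(u_t)$ is the true score at the information held at time $t$, multiplied by a factor that is $O_\prec(1)$ and does not depend on $s$.

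Within a batch, the information changes by $O_\prec(n^{-1/2})$. By (S1.2), the scores used by the rule are therefore within $O_\prec(n^{-c})$ of the true scores. The unit selected at time $t$ was ranked above all later units. Thus (S1.9) holds with $\delta\prec n^{-c}$.

Apply Lemma S2 to an optimal completion of the pilot. It gives

$$
\frac{\operatorname{tr}H}{V(G_0)}\le\frac{1+\sqrt2}2\,\frac{\operatorname{tr}H}{\Phi_n(G)}+O_\prec(n^{-c}).
$$

Both $V(G_0)$ and $\Phi_n(G)$ are $O_\prec(1)$, and $\operatorname{tr}H\ge c$. Hence

$$
\Phi_n(G)\le\tfrac12(1+\sqrt2)V(G_0)+O_\prec(n^{-c}).
$$

The first assertion follows from (S1.6) on taking expectations. Proposition 3.2 gives the second. $\square$

### S1.6 Proof of Theorem 6.1

**A conflict between two budgets.** Let $(U,\lambda)$ and $(U',\lambda')$ maximize $\Psi_\rho$ and $\Psi_{\rho'}$ at $\phi_0$. Define

$$
\chi=E\min\big[\{\psi^U(Y)-\lambda\}_+,\ \{\lambda'-\psi^{U'}(Y)\}_+\big].
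$$

Add the pilot to a budget-free policy, as in Section S1.4. The resulting sets satisfy $G\subset G'$ and have sizes $\rho n+o(n)$ and $\rho'n+o(n)$. Every unit lies outside $G$ or inside $G'$. Adding the two identities (3.1) therefore gives

$$
E_\phi\{\Phi_n(G)+\Phi_n(G')\}\ge\Psi_\rho(U,\lambda)+\Psi_{\rho'}(U',\lambda')+\chi-o(1),
$$

uniformly in $\phi$, with the two pairs held fixed.

Suppose that $\chi>0$ at $\phi_0$. By continuity, the right side is at least $\Phi^*(\rho)+\Phi^*(\rho')+\chi(\phi_0)/2-o(1)$ throughout a neighborhood of $\phi_0$. Proposition 3.2 then gives (6.2). It remains to find budgets and maximizing pairs with $\chi(\phi_0)>0$.

**The form of the oracle score.** Put $s=b-Y\sim N(b,1)$. At $\phi_0$ we have $\mathcal I_Y=0$, and $K(y)$ is block diagonal because $\eta_1=0$. Its $\theta$-block is a constant times $\operatorname{sech}^2(s)\,(1,y)^\top(1,y)$. Also $H$ is a multiple of $vv^\top$ with $v=(1,b,0,0)^\top$.

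Replace $U$ by $Uvv^\top/|v|^2$ and set its $\eta$-rows to zero. This preserves $\operatorname{tr}(LU)$ and cannot increase $\psi^U$. Thus (S1.4) has a maximizer whose score is a positive multiple of

$$
h_x(s)=(1-xs)^2\operatorname{sech}^2s,
$$

where $x$ minimizes the convex function

$$
T_b(x)=\rho^{-1}\max_aE\{a\,h_x(s)\}.
$$

The function $h_x$ is analytic and nonconstant. So the maximizing design is unique almost everywhere: it is the indicator of $\{h_x>\lambda_b(x)\}$, where $\lambda_b(x)$ is the upper $\rho$-quantile of $h_x(s)$. A maximum over a compact family of quadratics is differentiable wherever the maximizing quadratic is unique. Hence

$$
T_b'(x)=E\{\partial_xh_x(s)\mid h_x(s)>\lambda_b(x)\}. \tag{S1.15}
$$

**The limit as $b\to\infty$.** Fix $l\in\{1,2\}$ and take the budget $\rho_l=P(s\le l)$. Normal tail estimates give $P(s\le l-t)/\rho_l\to0$ for each $t>0$. They also give $P(s\in J)/\rho_l\to\infty$ for each nonempty open interval $J\subset(l,\infty)$. Since $h_x$ is bounded and continuous, both $\lambda_b(x)$ and $T_b(x)$ converge to

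$$
m_l(x)=\max_{s\ge l}h_x(s).
$$

The convergence is locally uniform in $x$, because $x\mapsto h_x$ is locally Lipschitz in the supremum norm.

For $0<x<1/l$,

$$
\sqrt{m_l(x)}=\max\Big\{(1-xl)\operatorname{sech}l,\ \max_{s>1/x}(xs-1)\operatorname{sech}s\Big\}.
$$

The first entry decreases strictly to zero, and the second increases strictly from zero. They cross at one point $x_l$. By convexity, $x_l$ is the unique minimizer of $m_l$ on $\mathbb R$, and the minimizers of $T_b$ converge to it.

At $x=x_l$, the inner maximum is attained only at the solution $\sigma_l>0$ of

$$
\sigma_l-\coth\sigma_l=1/x_l .
$$

So on $[l,\infty)$, the function $h_{x_l}$ is maximal exactly at $l$ and $\sigma_l$. The first entry above decreases with $l$, while the second does not involve $l$. Hence $x_2<x_1<1$, and therefore

$$
2<\sigma_1<\sigma_2 .
$$

**Failure of nesting.** These inequalities imply $h_{x_2}(\sigma_1)<m_2(x_2)$. So there is an open interval $J\ni\sigma_1$ on which, for all large $b$, the oracle score at budget $\rho_2$ is strictly below its threshold.

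We claim that the open set selected at budget $\rho_1$ meets $J$ for all large $b$. Suppose that this fails along a sequence $b\to\infty$. For each $t>0$, the supremum of $h_{x_1}$ on $[1+t,\infty)\setminus J$ is less than $m_1(x_1)$. The selected set therefore lies eventually in $(-\infty,1+t)$. It has probability $\rho_1$, so the conditional law of $s$ on it converges to the point mass at $1$. At the minimizer of $T_b$, (S1.15) now gives

$$
0=T_b'(x)\longrightarrow-2(1-x_1)\operatorname{sech}^21\ne0,
$$

a contradiction. Thus $\chi(\phi_0)>0$ for $\rho=\rho_1$, $\rho'=\rho_2$ and all large $b$. $\square$

### S1.7 Proof of Proposition 6.2

**The model.** A feature consists of a type $j\in\{1,2,3,4\}$ and an offset $v$. Let $\operatorname{logit}\tau=v+z_j^\top\theta$ and $\operatorname{logit}r=\eta$. The set $\Xi$ is a small box around $0\in\mathbb R^3$.

| Type | Probability | $z_j$ | Offset $v$ | Score at $u=(1,-x)$ |
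|---|---|---|---|---|
| 1 | $1/28$ | $(0,6)$ | $1$ | $36x^2$ |
| 2 | $4/28$ | $(3,3)$ | $1$ | $9(1-x)^2$ |
| 3 | $20/28$ | $(2,1)$ | $1$ | $(2-x)^2$ |
| 4 | $3/28$ | $(1/2,0)$ | uniform on $[-1,1]$ | at most $1/3$, free of $x$ |

Conditions (A1) and (A2) are immediate. Only type 4 meets the Bayes boundary, which lies at $v=-\theta_1/2$. So (A3) holds with $\nu=1$ and $H$ a positive multiple of $\operatorname{diag}(1,0,0)$.

The matrix $K$ is block diagonal. The last column of the table is the quadratic form of its $\theta$-block at $\phi=0$, up to a common factor. The type 4 entry uses $\cosh^2(1/2)/4<1/3$.

First take $\phi=0$ and measure counts in units of $n/28$. The available masses are $(1,4,20,3)+o(1)$, and the two budgets are $4$ and $21$. Here and below, random $o(1)$ terms tend to zero in probability. Up to a fixed factor, $1/\Phi_n(G)$ equals $f(G)$, the minimum over $x$ of the total score of $G$ plus the ridge term $C(1+x^2)/n$.

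Let $f_4^*$ and $f_{21}^*$ be the corresponding oracle values. Take all of type 1, together with mass $3$ of type 2 or mass $20$ of type 3. This gives

$$
f_4^*\ge\min_x\{36x^2+27(1-x)^2\}=\frac{108}7,\qquad f_{21}^*\ge\min_x\{36x^2+20(2-x)^2\}=\frac{360}7 .
$$

**Budget-free policies.** Add the pilot, and let $G\subset G'$ be the two queried sets. Let $a$ be the type 2 mass in $G$. Then $G'$ has type 2 mass at least $a$.

At $x=4/11$, the first three scores are $(576,441,324)/121$. At $x=3/4$, they are $(324,9,25)/16$. In both cases type 4 scores less than type 3. Hence

$$
f(G)\le\frac{162}{11}+\frac{117}{121}(a-2)+o(1),\qquad f(G')\le\frac{99}2-(a-2)+o(1).
$$

At $a=2$, the ratios of these bounds to $108/7$ and $360/7$ are $21/22$ and $77/80$. Choose the fixed weight $w\in(0,1)$ that cancels the terms in $a-2$. Then

$$
w\,\frac{f(G)}{f_4^*}+(1-w)\,\frac{f(G')}{f_{21}^*}\le\frac{77}{80}+o(1).
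$$

By convexity of the reciprocal,

$$
w\,\frac{\Phi_n(G)}{\Phi^*(1/7)}+(1-w)\,\frac{\Phi_n(G')}{\Phi^*(3/4)}\ge\frac{80}{77}-o(1). \tag{S1.16}
$$

**The greedy rule.** By Section S1.5, each greedy query has the largest remaining score, up to $o(1)$, at the current minimizer $x$. This minimizer is a weighted average of $0$, $1$ and $2$.

Consider the first query of type 3 or 4 after the pilot. It occurs by total mass $5+o(1)$. Let $a$ be the type 2 mass queried by then.

If type 2 units remain, comparison with their score forces $x\ge1/2-o(1)$. Type 1 then scores at least $9-o(1)$, while types 3 and 4 score at most $9/4+o(1)$. So type 1 is exhausted, and

$$
x=\frac{9a}{36+9a}+o(1).
$$

This forces $a\ge4-o(1)$. The same bound holds if no type 2 units remain.

The set $G'$ at budget $21$ thus contains type 2 mass $4-o(1)$. Taking $x=17/22$ gives

$$
f(G')\le36x^2+36(1-x)^2+16(2-x)^2+o(1)=\frac{522}{11}+o(1).
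$$

Therefore

$$
\frac{\Phi_n(G')}{\Phi^*(3/4)}\ge\frac{220}{203}-o(1). \tag{S1.17}
$$

**Nearby parameters.** For $\phi$ near zero, $K$ remains block diagonal. Its $\theta$-block at each feature, and the matrix $H$, change by scalar factors $1+O(|\phi|)$. The preceding arguments therefore give (S1.16) and (S1.17) with an additional error $O(|\phi|)$.

We have $80/77>1.03$ and $220/203>13/12$, and $\Phi^*$ is continuous in $\phi$. Taking expectations, integrating over a prior supported in a sufficiently small neighborhood of zero, and applying Proposition 3.2 proves both assertions. $\square$
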